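# Near-Oracle Risk from a $p^{o(s)}$ Search at Every Sparsity Level under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best subset selection attains the oracle risk for every design, at the price of about $p^s$ model fits. Zhang, Liu and Yang (2026) asked how the amount of search governs the attainable risk under strong dependence and misspecification. We show that almost all of the search exponent can be given up at almost no statistical cost. For every $\rho>0$, every design and every sparsity $s\le p$, we construct an estimator that uses $O(np^{\rho s+K})$ operations, with $K$ independent of $s$, $p$ and the design. It competes with every $s$-term approximation whose coefficients are polynomially bounded. Under sub-Gaussian noise its remainder is $O(\sigma^2sp^{\rho}/n)$, within a factor $p^\rho$ of the minimax rate. The proof rests on a dichotomy. Either the cancellation in a sparse combination is explained by directions that small groups of predictors share, or a small part of the support shortens the code lengths of a much larger part.

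## 1 Introduction

Least squares with a code-length penalty satisfies an oracle inequality for any design (Barron, Birgé and Massart, 1999; Yang, 1999). Minimizing such a criterion requires a combinatorial search, and the usual substitutes can fail when predictors are strongly dependent.

### 1.1 The question

The third question of Zhang, Liu and Yang (2026) asks for a method that ties the extent of the search to an oracle benchmark, even under misspecification. Their Descriptive-Complexity Information Criterion (DCIC) gives a first answer. At penalty level $\lambda$ it retains $\exp\{O(n/\lambda)\}$ models, and its benchmark contains the term $\lambda\sigma^2C_S/n$, where $C_S$ is the code length of model $S$.

Without an informative ranking of the predictors, $C_S\approx s\log p$. Certifying a search of size $p^{\rho s}$ then requires $\lambda\asymp n/(\rho s\log p)$. At that level the complexity term is of order $\sigma^2/\rho$ and does not tend to zero. We ask whether such a loss is necessary.

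> Can a search of size $p^{\rho s}$, with $\rho$ arbitrarily small, nearly match the risk of the full search for every design and every sparsity?

### 1.2 Setting and main results

Let $X\in\mathbb R^{n\times p}$ be fixed, with columns $x_1,\dots,x_p$ and $p\ge2$. We observe
$$y=\mu+\varepsilon ,$$
where $\mu\in\mathbb R^n$ is arbitrary. The errors are independent and centered, with variance $\sigma^2$. For some $\alpha\in(0,2]$ and $\zeta>0$, they satisfy $\Pr(|\varepsilon_i|>\sigma t)\le2\exp\{-(t/\zeta)^\alpha\}$ for $t\ge2$. We measure coefficients by
$$\|\beta\|_X=\sum_j|\beta_j|\,\|x_j\| .$$

We answer the question affirmatively whenever $\|\mu\|/\sigma$ and $\|\beta\|_X/\sigma$ are bounded by some fixed power of $p$. Theorem 2.1 replaces the $p^s$ subset models by about $p^{\rho s}$ constructed models of nearly the same dimension. Theorem 3.1 shows that forward selection among them satisfies an oracle inequality. Corollary 3.2 adapts to unknown sparsity.

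**Table 1.** Search size and risk remainder under sub-Gaussian noise, with no design condition.

| Method | Search size | Remainder |
|---|---|---|
| Best subset selection | $p^s$ | $\sigma^2s\log(ep/s)/n$ |
| LASSO | polynomial | $\sigma\Vert\beta\Vert_X\sqrt{\log p}/n$ |
| DCIC path, uniform code | $p^{\rho s}$ | $\sigma^2/\rho$ |
| Theorem 3.1 | $p^{\rho s+K}$ | $\sigma^2sp^\rho/n$ |

### 1.3 Two motivating designs

The following examples explain the construction. They are not used in the proofs.

First, let $x_j=\sum_{v\in e_j}\pm\phi_v+\eta\psi_j$, where the $e_j$ are triples, the vectors $\phi_v,\psi_j$ are orthonormal, and $\eta$ is small. Suppose that the signed triples in $S$ cancel and that no proper subfamily is dependent. The signal $\eta^{-1}\sum_{j\in S}x_j=\sum_{j\in S}\psi_j$ is then almost orthogonal to every proper submodel of $S$. The remedy is to separate the shared directions $\phi_v$ from the private directions $\psi_j$.

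Second, take random predictors and condition $s$ of them to sum almost to zero. Their mutual correlations are about $-1/s$, and no pair shares a direction. However, a partial sum is slightly correlated with every remaining member of $S$. Guessing part of the support therefore screens the rest.

Proposition 4.1 shows that these two remedies together suffice for every design.

### 1.4 Related literature

The minimax rate $\sigma^2s\log(ep/s)/n$ is due to Raskutti, Wainwright and Yu (2011). Coordinate-separable penalties can be forced to the rate $n^{-1/2}$ (Zhang, Wainwright and Jordan, 2017). The hardness results of Zhang, Wainwright and Jordan (2014), Foster, Karloff and Thaler (2015), and Gupte and Vaikuntanathan (2021) concern estimators that must return a sparse coefficient vector. Our estimator is not required to do so.

The closest work is on feature adaptation. Kelner, Koehler, Meka and Rohatgi (2023) introduced design-dependent dictionaries. For arbitrary covariance and constant $s$, they construct one of size $O(p^{s-1/2})$ in time $p^{s-\Omega(1/s)}$. Chandrasekaran, Meka and Stavropoulos (2025) give a polynomial-time method for arbitrary designs when the support is uniformly random. They ask whether $o(p)$ observations and $p^{o(s)}$ time suffice for worst-case supports. For polynomially bounded coefficients and $s\to\infty$, we obtain that running time with $sp^{o(1)}$ observations. The dependence on $s$ is linear, so the result covers the usual regime in which $s$ is a power of $p$.

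Several ingredients have precedents.

- Removing directions common to many predictors is the main step of Chandrasekaran et al. We do this in many overlapping cells at once.
- Guessing part of a support and screening the rest appears in the sparse PCA algorithms of Ding, Kunisky, Wein and Bandeira (2024).
- Lemma B.2 adapts the random-walk argument of Arora, Barak and Steurer (2015).
- We also use Maurey's sampling argument (Pisier, 1981), reweighting in the manner of Clarkson (1995), and the standard analysis of greedy approximation (Barron, Cohen, Dahmen and DeVore, 2008).

### 1.5 Notation and organization

We write $[p]=\{1,\dots,p\}$ and $\mathrm{ASE}(\hat\mu)=\|\hat\mu-\mu\|^2/n$. The orthogonal projection onto a subspace $L$ is $P_L$. The letter $K$ denotes constants that may change from line to line. They depend only on the exponents $\rho$ and $b$, and in risk bounds also on $\alpha$ and $\zeta$. Operation counts use exact real arithmetic, with singular value decompositions charged their usual cost.

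Section 2 states the list theorem, and Section 3 gives the risk bounds. Section 4 describes the search, and Section 5 discusses its limits. The proofs are in the appendices.

## 2 Short candidate lists for arbitrary designs

Fix an integer $b\ge1$. A finite list $\mathcal L$ of subspaces *represents* $\beta$ if some finitely supported random vector $u$, with values in $\bigcup_{L\in\mathcal L}L$, satisfies
$$
\|\mathbb Eu-X\beta\|\le p^{-b}\|\beta\|_X,\qquad \mathbb E\|u\|^2\le K\|\mathbb Eu\|^2. \tag{1}
$$
Thus $X\beta$ is, up to a small error, an average of vectors from the listed models. The cancellation in this average is bounded, however much cancellation occurs in $\sum_j\beta_jx_j$.

**Theorem 2.1.** For every $\rho\in(0,1)$ and $b\ge1$ there are a constant $K$ and a deterministic algorithm with the following property. Given any $X$ and any $s\in[p]$, the algorithm uses at most $Knp^{\rho s+K}$ operations and returns a list $\mathcal L(X,s)$ of subspaces of $\operatorname{Col}(X)$ such that:

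1. the list has at most $p^{\rho s+K}$ members;
2. each member has dimension at most $Ksp^\rho$;
3. the list represents every $\beta$ with $\|\beta\|_0\le s$.

**Remark 2.2.** If $X_S$ has normalized Gram matrix with smallest eigenvalue at least $p^{-a}$, then $\|\beta\|_X\le\sqrt s\,p^{a/2}\|X\beta\|$ for every $\beta$ supported on $S$. The error in (1) is then negligible once $b$ is large enough. This involves only the support under consideration, and $a$ is arbitrary.

## 3 Oracle risk bounds under model misspecification

Let $K_1$ be the constant in (1) when Theorem 2.1 is applied with exponent $\rho/2$. Algorithm 1 uses the corresponding lists.

**Algorithm 1 (Forward selection over short lists).**

1. Set $W_0=\{0\}$ and $T=\lceil4K_1b\log p\rceil$.
2. For $t=0,\dots,T-1$, choose $L_t\in\mathcal L\big((\mathrm I_n-P_{W_t})X,s\big)$ maximizing $\|P_Ly\|$. Set $W_{t+1}=W_t\oplus L_t$.
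3. Return $\hat\mu_s=P_{W_T}y$.

**Theorem 3.1.** Algorithm 1 uses at most $Knp^{\rho s+K}$ operations. For every $X$, $\mu$ and $s\in[p]$,
$$
\mathbb E\,\mathrm{ASE}(\hat\mu_s)\le\inf_{\|\beta\|_0\le s}\frac{\big(\|\mu-X\beta\|+p^{-b}\|\beta\|_X\big)^2}{n}+\frac{p^{-2b}\|\mu\|^2}{n}+K\frac{\sigma^2p^\rho s^{2/\alpha}}{n}.
$$

The algorithm does not use $\sigma$. When $\sigma$ is known, a complexity penalty also removes the need to know $s$.

**Corollary 3.2.** Fix $\bar s\in[p]$. Let $\hat s$ minimize $\|y-\hat\mu_s\|^2+K_0\sigma^2p^\rho s^{2/\alpha}$ over $s\in[\bar s]$, where $K_0$ is a sufficiently large constant. This takes at most $Knp^{\rho\bar s+K}$ operations. If $\|\mu\|\le p^b\sigma$, then
$$
\mathbb E\,\mathrm{ASE}(\hat\mu_{\hat s})\le\min_{s\in[\bar s]}\ \inf_{\|\beta\|_0\le s,\ \|\beta\|_X\le p^b\sigma}\left\{\frac{3\|\mu-X\beta\|^2}{n}+K\frac{\sigma^2p^\rho s^{2/\alpha}}{n}\right\}.
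$$

**Remark 3.3.** Exhaustive minimization of DCIC with the uniform code has remainder of order $\sigma^2(s\log p)^{2/\alpha}/n$. Corollary 3.2 matches this up to $p^\rho$. A budget of $p^{k+K}$ therefore competes with all supports of size up to $k/\rho$, while enumeration reaches only size $k+K$. If $s\to\infty$, letting $\rho\to0$ slowly gives time $np^{o(s)}$ and, for $\alpha=2$, remainder $\sigma^2sp^{o(1)}/n$.

## 4 A code-guided search strategy

Put $\gamma=1/\lceil5/\rho\rceil$. Define, in this order,
$$
r=3/\gamma^2,\qquad D=2^{3r},\qquad q=9r^2+1,\qquad \gamma_{2r+1}=\frac{\gamma}{25rD},\qquad\gamma_{k-1}=\gamma_k^5,\qquad\delta=\gamma_0,
$$
$$
h=2r(b+5)+b+11,\quad M=\frac{96Dh}{\gamma^2},\quad N=\frac{b+4}{\delta},\quad c=\frac{\gamma}{42rDM^N},\quad R=\Big\lceil\frac{6rD}{c\delta}\Big\rceil .
$$
These constants depend only on $\rho$ and $b$. Let $d_k=p^{3\gamma_k}$.

In this section and in Appendices A.1–A.3, the nonzero columns have unit norm, $s\ge1/c$, and $p$ is sufficiently large in terms of $\rho$ and $b$.

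### 4.1 Improving the code

A weight vector $\omega\in\{p^{-1},p^{\gamma-1},p^{2\gamma-1},\dots,1\}^p$ is *admissible* if $\sum_j\omega_j\le s\log p$. Equivalently, the code lengths $\log\{(s\log p)/\omega_j\}$ satisfy the Kraft inequality. Column $j$ is *resolved* if $\omega_j=1$. A *shortlist* is a set $A$ of unresolved columns with $\sum_{j\in A}\omega_j\le sp^{-\gamma}$. To *promote* $A$ is to multiply its weights by $p^\gamma$.

**Proposition 4.1.** For every admissible $\omega$ there are

- a list $\mathcal L(\omega)$ of at most $p^{\gamma s}$ subspaces of $\operatorname{Col}(X)$, each of dimension at most $sp^{5\gamma}$, computable in $np^{\gamma s+K}$ operations, and
- for each $k\ge1$, a family $\mathcal A_k(\omega)$ of at most $p^k$ shortlists, computable in $np^{k+K}$ operations,

such that every $s$-sparse $\beta$ satisfies at least one of the following:

1. $\mathcal L(\omega)$ represents $\beta$;
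2. for some $k$, some $A\in\mathcal A_k(\omega)$ contains at least $\max(k/\gamma^2,\,c^2s)$ indices of the support of $\beta$.

In the second case, a guess among $p^k$ alternatives shortens the codes of many more than $k$ true predictors.

**Algorithm 2 (Construction of the list).** Start from $\omega\equiv1/p$. Enumerate all sequences of at most $1/(c^2\gamma)$ promotions in which the $i$th shortlist belongs to $\mathcal A_{k_i}$ for the current weights and $\sum_ik_i\le\gamma s$. Return the union of the lists $\mathcal L(\omega)$ over all weights reached.

The rest of this section builds the objects behind Proposition 4.1. They depend on $X$, $s$ and $\omega$, but not on $\beta$.

### 4.2 Separating shared directions

A *layout* consists of items and cells.

An *item* $o$ is a copy of an unresolved column $j(o)$. It has a color and a weight $\omega(o)\ge p^{-\gamma}\omega_{j(o)}$. The copies of column $j$ have total weight at most $\omega_j$. Hence the set $\Omega$ of items has at most $p^{1+\gamma}$ elements.

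For $E\subseteq\Omega$, let $\omega(E)$ be its total weight and $\omega_\chi(E)$ the weight of its items of color $\chi$. The columns that occur in $E$ satisfy
$$\sum_{j\in j(E)}\omega_j\le p^\gamma\omega(E).\tag{2}$$

A *cell* $w$ has a level $\ell(w)\in[2r]$ and a nonempty set of items, also written $w$, in which at most $2r$ colors occur. The cells of level one are exactly the singletons. Each item lies in at most $D$ cells, so there are fewer than $p^2$ cells.

Write $w\prec z$ if $w\subseteq z$ and $\ell(w)<\ell(z)$. In that case put
$$\nu_z(w)=\sum_\chi\omega_\chi(w)/\omega_\chi(z),$$
where the sum is over the colors that occur in $z$.

**Lemma 4.2.** For any layout one can compute, in $np^K$ operations, subspaces $Z_*$ and $Z_w\perp Z_*$ of $\operatorname{Col}(X)$, one for each cell $w$, with the following properties. Write $P_w=P_{Z_w}$.

(a) $\dim Z_w\le d_{\ell(w)}$ and $\dim Z_*\le sp^{4\gamma}$. The space $Z_*$ contains all resolved columns.

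(b) Each item $o$ has computable components $x_{o,*}\in Z_*$ and $x_{o,w}\in Z_w$, for $w\ni o$, such that $\|x_{o,w}\|\le p$ and
$$\Big\|x_{j(o)}-x_{o,*}-\sum_{w\ni o}x_{o,w}\Big\|\le p^{-b-1}.$$

(c) If $w_0\prec z$ and $Q=Z_z+Z_{w_0}$, then $\sum_{w\prec z}\nu_z(w)\operatorname{tr}(P_wP_Q)\le p^{-2\gamma_{\ell(z)}}$.

(d) $\sum_w\omega(w)P_w\preceq p^{-3\gamma}\mathrm I_n$.

Two cells $w,w'$, possibly equal, *clash* if $\operatorname{tr}(P_wP_{w'})>p^{-4\delta}$. The next lemma places every clash inside a small set of items.

**Lemma 4.3.** For any layout one can compute, in $np^K$ operations, sets of items called *regions*. Each region has a grade $k\in\{2,\dots,2r+1\}$, and each item lies in at most $p^{4\gamma_k^2}$ regions of grade $k$. Moreover:

(a) If $w,w'$ clash, some region $E\supseteq w\cup w'$ of grade $2r+1$ has $\omega(E)\le p^{-5\gamma/2}$.

(b) If $w,w'\prec z$ clash, some region $E\supseteq w\cup w'$ of grade $\ell(z)$ has $\omega_\chi(E)\le p^{-\gamma_{\ell(z)}}\omega_\chi(z)$ for every color $\chi$ of $z$.

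(c) If $w\prec z$ clashes with $z$ and $\chi$ is a color of $z$, some region $E$ of grade $\ell(z)$ contains $w$ and all items of $z$ not colored $\chi$, and has $\omega_\chi(E)\le p^{-\gamma_{\ell(z)}}\omega_\chi(z)$.

### 4.3 Refining a layout

Guessing which true predictors share directions would cost a factor $s^{\Theta(s)}$. This is too much when $s$ is a power of $p$. Instead, we include every possible local arrangement as a separate item and divide the weight among these items.

We define layouts $0,1,\dots,R$. Colors in layout $i$ are strings in $[q]^i$. Layout $0$ has one item of weight $\omega_j$ for each unresolved column $j$, and only singleton cells.

Given layout $i$, with item set $\Omega$, an item of layout $i+1$ consists of:

- a parent item $o\in\Omega$, whose column it inherits;
- a set $E$ that is either a region containing $o$ or the trivial choice $\Omega$;
- a color $\chi\in[q]^{i+1}$ that extends the color of $o$;
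- a family $\mathcal F$ of fewer than $D$ subsets of $[q]^{i+1}$, each containing $\chi$ and having size between $2$ and $2r$;
- for each $F\in\mathcal F$, a label $(w_F,E_F)$, where $w_F$ is $\Omega$ or an old cell containing $o$, and $E_F\in\{E,\Omega\}$.

Given $o$ and $E$, the number of remaining choices is at most a constant $B_i$. If $E$ has grade $k$, the new item receives weight
$$\frac{\omega(o)}{(2r+1)B_i}\,p^{-4\gamma_k^2}.\tag{3}$$
For the trivial choice, the power of $p$ is omitted. By Lemma 4.3, the children of $o$ have total weight at most $\omega(o)$. Children of weight below $p^{-\gamma}\omega_{j(o)}$ are discarded.

For each $F\in\mathcal F$, the new item carries the *name*
$$\Big(F,\ \{(F',w_{F'},E_{F'}):F\subseteq F'\in\mathcal F\}\Big).$$
The items carrying a given name form a cell of level $|F|$. All their colors lie in $F$. Adding the singleton cells gives layout $i+1$. Two facts follow from the definition.

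- **(N1)** If $F\subsetneq F'$ belong to the family of one item, its name at $F$ determines its name at $F'$. The corresponding cells therefore satisfy $\prec$.
- **(N2)** The parent of every item in the cell at $F$ lies in $w_F\cap E_F$.

## 5 Conclusion and Discussion

For every design and every sparsity, an arbitrarily small fraction of the exhaustive search exponent suffices to attain the subset-selection benchmark up to a factor $p^\rho$. Strong dependence affects the guarantee only through the exponent $b$.

The result has limits. The constant $K$ is extremely large, so the algorithm is not a practical replacement for existing solvers. The coefficients must be polynomially bounded. The selected model consists of constructed directions, and we make no claim of support recovery. We have not removed the factor $p^\rho$.

A remainder nearly linear in $s$ is not expected in fully polynomial time. Buhai, Ding and Tiegel (2024) give conditional evidence that polynomial-time methods need roughly $\min(s^2,p)$ observations.

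## Appendix A Proofs of main results

### A.1 Proof of Lemma 4.2

Let $\xi=p^{-b-2}$ and $\Lambda=\log(1+\xi^{-2})$. We maintain $Z_*$ and, for each cell, a matrix $G_w$ with $\|G_w\|_{\rm op}\le1$ whose columns are orthogonal to $Z_*$. At each moment, $Z_w$ is the span of the left singular vectors of $G_w$ with singular value at least $\xi$.

Initially $Z_*$ is the span of the resolved columns, $G_{\{o\}}=(\mathrm I_n-P_{Z_*})x_{j(o)}$, and all other matrices are empty. Perform the following steps as long as one of them applies.

- *Local step.* If (c) fails for $z$ and $Q$, replace $G_w$ by $(\mathrm I_n-P_Q)G_w$ for all $w\prec z$. Then *reset* $G_z$ to an orthonormal basis of $Q$.
- *Global step.* If (d) fails, let $Q$ be the line spanned by a top eigenvector of the sum in (d). Add $Q$ to $Z_*$, and replace every $G_w$ by $(\mathrm I_n-P_Q)G_w$.

**Termination.** Put $\Phi(G)=\log\det(\mathrm I+\xi^{-2}G^\top G)$ and $H=\xi^2\mathrm I+G_w^\top G_w$. Then
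$$
\begin{aligned}
\Phi(G_w)-\Phi\big((\mathrm I_n-P_Q)G_w\big)&=-\log\det\big(\mathrm I-H^{-1/2}G_w^\top P_QG_wH^{-1/2}\big)\\
&\ge\operatorname{tr}(P_QG_wH^{-1}G_w^\top)\ \ge\ \tfrac12\operatorname{tr}(P_QP_w).
\end{aligned}\tag{4}
$$
In particular, $\Phi(G_w)\ge0$ increases only when $w$ is initialized or reset.

We claim that a cell of level $k$ is initialized or reset at most $d_k$ times, and that its matrix has at most $d_k$ columns. This is clear for $k=1$. Suppose that it holds below level $k$, and let $\ell(z)=k$.

For each $w\prec z$, the total increase of $\Phi(G_w)$ is at most $d_{k-1}^2\Lambda$. Also $\sum_{w\prec z}\nu_z(w)\le2rD$. By (4), each reset of $z$ lowers $\sum_{w\prec z}\nu_z(w)\Phi(G_w)$ by more than $p^{-2\gamma_k}/2$. Hence $z$ is reset at most $4rD\Lambda d_{k-1}^2p^{2\gamma_k}$ times. Each reset adds at most $d_{k-1}$ columns, and
$$4rD\Lambda d_{k-1}^3p^{2\gamma_k}=4rD\Lambda\, p^{9\gamma_k^5+2\gamma_k}\le d_k .$$
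This proves the claim.

Similarly, each global step lowers $\sum_w\omega(w)\Phi(G_w)$ by more than $p^{-3\gamma}/2$. There are therefore at most $2D(s\log p)\Lambda d_{2r}^2p^{3\gamma}$ global steps. At most $s\log p$ columns are resolved. The process thus stops after polynomially many steps, and (a), (c) and (d) hold.

**Components.** For an item $o$, maintain an identity
$$x_{j(o)}=x_{o,*}+\sum_{w\ni o}G_wa_w+e,\qquad x_{o,*}\in Z_*,$$
starting with $a_{\{o\}}=1$ and $e=0$. A global step moves the removed parts into $x_{o,*}$. A local step at $z$ affects the identity only if $o\in z$. In that case, let the new $a_z$ be the coordinates of
$$P_Q\Big(G_za_z+\sum_{w\prec z,\ w\ni o}G_wa_w\Big)$$
in the new basis, and add $(\mathrm I_n-P_Q)G_za_z$ to $e$. Both expressions use the matrices before the step. The added vector has norm at most $\xi\|a_z\|$, since $Q\supseteq Z_z$.

Each reset increases $\|a_z\|$ by at most $D$ times the largest coefficient norm at lower levels. By induction, all coefficient norms are at most $\prod_{k\le2r}(Dd_k)\le\sqrt p$. At the end, set $x_{o,w}=P_wG_wa_w$. The total error is at most $D(d_{2r}+1)\xi\sqrt p\le p^{-b-1}$, which proves (b). ∎

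### A.2 Proof of Lemma 4.3

Let $z$ be a cell of level $k\ge2$. Form a graph with two vertices for each cell $w\prec z$, and join two vertices when their cells clash. The duplication accounts for a cell that clashes with itself.

Give each vertex the weight $\nu_z(w)$ and the vector $f(w)=P_w/\sqrt{d_{k-1}}$, using the Frobenius inner product. By Lemma 4.2(a) and (c), Lemma B.2 applies with
$$m=p^3,\qquad\theta=p^{-7\gamma_{k-1}},\qquad\kappa=2p^{-2\gamma_k},\qquad t=\gamma_k^{-2}.$$
These values give $\eta\ge p^{-17\gamma_k^3}$. Each cluster thus has weight at most $p^{-\gamma_k}$, and each vertex lies in at most $30(\log p)\,p^{3\gamma_k^2+17\gamma_k^3}$ clusters. Take the union of the cells in each cluster as a region of grade $k$. This proves (b).

For (a), use all cells, the weights $\omega(w)$, and $k=2r+1$. Lemma 4.2(d) allows $\kappa=2p^{-3\gamma}$, so each cluster has weight at most $p^{-5\gamma/2}$.

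For (c), Lemma 4.2(c) and Markov's inequality show that the cells $w\prec z$ that clash with $z$ have total $\nu_z$-weight at most $p^{4\delta-2\gamma_k}\le p^{-\gamma_k}$. For each color $\chi$ of $z$, take the union of these cells with the items of $z$ not colored $\chi$.

Every region constructed from $z$ is contained in $z$, and each item lies in at most $D$ cells. Since $17\gamma_k<1$, each item lies in at most $p^{4\gamma_k^2}$ regions of grade $k$. ∎

### A.3 Proof of Proposition 4.1

**The lists.** Put $k_0=\lceil3rDcs\rceil$ and $k_i=M^ik_0$, so that $7k_N\le\gamma s$. Let $\mathcal L(\omega)$ consist of all sums of $Z_*$ and at most $3k_N$ spaces $Z_w$, taken from any one of the layouts $0,\dots,R$. It has at most $(R+1)p^{6k_N}\le p^{\gamma s}$ members. Each has dimension at most $sp^{4\gamma}+sd_{2r}\le sp^{5\gamma}$.

For each layout and each $m\in[s]$, we form two kinds of shortlists.

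*First kind.* Choose $m$ items, and take all columns that occur in cells of level at least two containing one of them. If this set is a shortlist, put it in $\mathcal A_{3m}$.

*Second kind.* Call a vector *elementary* if it is zero or has the form $\lambda v/\|v\|$, where

- $v=\sum_o\beta_ox_{o,w}$ involves at most $2r$ items of a single cell $w$,
- $\beta_o\in[-1,1]\cap p^{-b-2}\mathbb Z$, and
- $\lambda\in[-p^3,p^3]\cap p^{-b-4}\mathbb Z$.

There are at most $p^2\,p^{2r(b+5)}\,p^{b+8}=p^{h-1}$ elementary vectors. For each nonzero sum $u$ of $3m$ of them, take all columns that occur in cells satisfying
$$\|P_wu\|^2\ge p^{-4\delta}\|u\|^2/s.\tag{5}$$
By Lemma 4.2(d) and (2), these columns have total weight at most $sp^{4\delta-2\gamma}\le sp^{-\gamma}$. Put this shortlist in $\mathcal A_{3mh}$.

Each kind contributes at most $p^k/2$ sets to $\mathcal A_k$. All layouts have polynomial size, which gives the stated operation counts.

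Now fix $\beta$, scaled so that $\|\beta\|_X=\|\beta\|_1=1$. Let $S$ be the set of unresolved indices in its support. Round the coefficients toward zero to multiples of $p^{-b-2}$. This changes $X\beta$ by at most $p^{-b-1}$.

**Step 1: Fitting the support into the layouts.** A *fit* in a layout consists of

- an item $o_a$, with color $\chi_a$, that copies each column $a\in S$;
- a family $\mathcal K$ of nonempty subsets of $S$ that contains all singletons and is closed under taking nonempty subsets;
- a cell $w_I$ of level $|I|$ for each $I\in\mathcal K$.

Call distinct $a,a'$ *partners* if $\{a,a'\}\in\mathcal K$. We require the following.

- **(F1)** Each $a$ has at most $3r$ partners. Distinct indices at distance at most two in the partner graph have colors with different last symbols.
- **(F2)** The cells containing $o_a$ are exactly the cells $w_I$ with $I\ni a$, and these cells are distinct.
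- **(F3)** If $I\subsetneq J$, then $w_I\prec w_J$.
- **(F4)** If $|I|\ge2$, then $\omega(w_I)\le p^{-5\gamma/2}$.

By (F1), each index lies in at most $D$ members of $\mathcal K$. The singletons give a fit in layout $0$.

Call $a$ *saturated* if it has at least $r$ partners. Given a fit, consider pairs $I\ne J$ in $\mathcal K$ such that $w_I,w_J$ clash and $U=I\cup J$ contains no saturated index. Choose a maximal collection of such pairs with pairwise disjoint unions. We call these unions the *events* of this stage. Each has size at most $2r$.

Lemma 4.3 assigns to each event a region $E_U$ that contains all $o_a$ with $a\in U$:

- if $U\notin\mathcal K$, use part (a);
- if $U\in\mathcal K$ and $I,J\ne U$, use part (b) with $z=w_U$;
- if $I\subsetneq J=U$, use part (c) with $z=w_U$ and $\chi=\chi_a$ for some $a\in I$.

In the last case, the other members of $U$ have colors different from $\chi$, by (F1). In the last two cases, some $a\in U$ satisfies
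$$\omega_{\chi_a}(E_U)\le p^{-\gamma_{|U|}}\,\omega_{\chi_a}(w_U).\tag{6}$$

We now construct a fit in the next layout. Let $\mathcal K'$ consist of $\mathcal K$ and all nonempty subsets of the events. Each index still has at most $3r$ partners. Since $q=(3r)^2+1$, we can append symbols greedily to obtain new colors $\chi'_a$ that satisfy (F1).

Label each $I\in\mathcal K'$ of size at least two by $(w_I,E_I)$. Here $w_I=\Omega$ if $I\notin\mathcal K$. We take $E_I=E_U$ if $I$ lies in an event $U$, and $E_I=\Omega$ otherwise.

The new item $o'_a$ has parent $o_a$ and color $\chi'_a$. It uses $E_U$ if $a$ lies in an event $U$, and the trivial choice otherwise. Its family consists of the color sets $\chi'(I)$, for $a\in I\in\mathcal K'$ and $|I|\ge2$, with the labels just defined.

An index and its partners have distinct colors. Hence all $a\in I$ carry the same name at $\chi'(I)$. Let $w'_I$ be the corresponding cell, and let $w'_{\{a\}}=\{o'_a\}$.

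Property (F2) holds by construction, and (F3) follows from (N1). Property (F4) follows from (N2), because each new member of $\mathcal K'$ lies in an event $U\notin\mathcal K$. Since new colors extend old ones, (N2) also gives
$$\omega_{\chi'_a}(w'_I)\le\omega_{\chi_a}(w_I\cap E_I)\qquad(a\in I,\ |I|\ge2).\tag{7}$$

It remains to check that $o'_a$ is not discarded. As long as the fits exist, each number $\omega_{\chi_a}(w_U)$ with $a\in U$ lies in $[p^{-2},1]$. By (7), it never increases.

A set $U$ of size $k$ is an event at most once before it enters $\mathcal K$. By (6) and (7), each later occurrence multiplies one of its $k$ numbers by at most $p^{-\gamma_k}$. There are thus at most $2k/\gamma_k+1\le5r/\gamma_k$ later occurrences, including the current one.

Each index belongs to at most $D$ sets. By (3), the weight of $o'_a$ is therefore at least
$$K^{-1}p^{-24rD\gamma_{2r+1}}\,\omega_a=K^{-1}p^{-24\gamma/25}\,\omega_a\ge p^{-\gamma}\omega_a .$$
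Thus fits exist in all layouts $0,\dots,R$.

The same count bounds the total number of events by $Ds\cdot6r/\delta\le Rcs$. Some stage therefore has fewer than $cs$ events. We use its layout and fit from now on.

**Step 2: Many saturated indices.** Suppose that at least $cs$ indices are saturated. Choose $m\ge cs/q$ of them whose colors have the same last symbol. By (F1), their sets of partners are disjoint.

Form the set of the first kind from their $m$ items. By (F4) and (2), it has weight at most $sDp^{-3\gamma/2}\le sp^{-\gamma}$, so it belongs to $\mathcal A_{3m}$. It contains all the partners, whose number is at least $rm=3m/\gamma^2$. Since $m\ge c^2s$, alternative 2 holds.

**Step 3: Few saturated indices.** We may now suppose that fewer than $cs$ indices are saturated. Call $I\in\mathcal K$ *bad* if it contains a saturated index or meets an event of the present stage, and *good* otherwise. There are at most $D(2r+1)cs\le k_0$ bad sets. By maximality of the events, the cells of distinct good sets do not clash.

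Put
$$v_I=\sum_{a\in I}\beta_ax_{o_a,w_I},\qquad v=\sum_Iv_I .$$
Let $v_*\in Z_*$ be the sum of $\sum_{a\in S}\beta_ax_{o_a,*}$ and the contribution of the resolved columns. Then $v\perp v_*$. By (F2) and Lemma 4.2(b), $v_*+v$ is within $2p^{-b-1}$ of the original $X\beta$. In particular, $\|v\|\le2$.

If $\|v\|\le p^{-b-1}$, then $u=v_*$ satisfies (1). Assume therefore that $\|v\|>p^{-b-1}$.

Omit the sets with $v_I=0$. Write $v_I=\lambda_I^0e_I$, where $\|e_I\|=1$ and $0<\lambda_I^0\le p$. For distinct good sets,
$$|\langle e_I,e_J\rangle|\le p^{-2\delta}.\tag{8}$$
Define
$$
v^\sharp=\Big(\mathrm I_n+\sum_Ie_Ie_I^\top\Big)^{-1}v,\qquad g_I=\langle e_I,v^\sharp\rangle,\qquad\lambda_I=\lambda_I^0-g_I .
$$
Then $v=v^\sharp+\sum_Ig_Ie_I$. Taking the inner product with $v^\sharp$ gives the inequality in
$$v^\sharp=\sum_I\lambda_Ie_I,\qquad\|v^\sharp\|^2+\sum_Ig_I^2\le\|v\|^2.\tag{9}$$
Let $\tau_i$ be the $k_i$th largest value of $|\lambda_I|$ among good sets, or zero if there are fewer than $k_i$ good sets.

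For $k\in\{k_0,\dots,k_N\}$, let $\mathcal T$ consist of the bad sets and the $k$ good sets with largest $|\lambda_I|$. Then $|\mathcal T|\le2k$. Draw $I_1,\dots,I_k$ independently and uniformly from the $n'\le Ds$ remaining sets. Define
$$u(\lambda)=\sum_{I\in\mathcal T}\lambda_Ie_I+\frac{n'}k\sum_{l=1}^k\lambda_{I_l}e_{I_l},$$
omitting the second sum if $n'=0$. Its mean is $\sum_I\lambda_Ie_I$. Since $n'/k\le K$,
$$\mathbb E\|u(\lambda)\|^2\le\|\mathbb Eu(\lambda)\|^2+K\sum_{I\notin\mathcal T}\lambda_I^2.\tag{10}$$
The same statements hold for $u(\lambda^0)$, with the same $\mathcal T$.

Suppose that $\tau_N^2\le4\|v\|^2/k_0$, and take $k=k_N$. By (9),
$$\sum_{I\notin\mathcal T}(\lambda_I^0)^2\le2Ds\tau_N^2+2\|v\|^2\le K\|v\|^2.$$
The vector $v_*+u(\lambda^0)$ always lies in a member of $\mathcal L(\omega)$, and its mean is $v_*+v$. By (10), it satisfies (1). Thus alternative 1 holds.

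**Step 4: Large coefficients yield a shortlist.** Finally, suppose that $\tau_N^2>4\|v\|^2/k_0$. Then $\tau_N\ge p^{-b-2}$, while $\tau_0\le p^2$. By the choice of $N$, some $i<N$ satisfies $\tau_i\le p^\delta\tau_{i+1}$. Take $k=k_i$, $\tau=\tau_{i+1}$ and $u=u(\lambda)$.

The good sets ranked $k+1,\dots,Mk$ have $|\lambda_I|\ge\tau$. By (9), fewer than $k_0$ of them have $|g_I|>\tau/2$. Let $\mathcal H$ consist of the others, so that $|\mathcal H|\ge(M-2)k$.

For $I\in\mathcal H$, let $Y_I$ be $\langle e_I,u\rangle$ with the contributions of all draws equal to $I$ removed. By (9),
$$|\mathbb EY_I|=|g_I-\lambda_I|\ge\tau/2 .$$
By (8), the independent centered terms of $Y_I$ are bounded by
$$2(n'/k)\,\tau_i\,p^{-2\delta}\le Kp^{-\delta}\tau\le\tau/2 .$$
Lemma B.3 gives $\Pr(|Y_I|\ge\tau/4)\ge3/32$. Hence, with probability at least $1/32$, this inequality holds for at least $|\mathcal H|/16$ sets.

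On the other hand, (9) and (10) give $\mathbb E\|u\|^2\le Kp^{2\delta}s\tau^2$. By Markov's inequality, $\|u\|^2\le p^{3\delta}s\tau^2$ with probability greater than $31/32$.

Fix an outcome with both properties. At most $k$ sets were drawn. Therefore at least $(M-2)k/16-k\ge Mk/32$ sets satisfy $|\langle e_I,u\rangle|\ge\tau/4$.

The vector $u$ has at most $3k\le p$ terms, with coefficients of size at most $p^3$. Round these coefficients to multiples of $p^{-b-4}$. This changes $u$ by at most $p^{-b-3}\le\tau/8$ and produces a sum $\tilde u$ of $3k$ elementary vectors. For each of the sets just found,
$$\|P_{w_I}\tilde u\|^2\ge\tau^2/64\ge p^{-4\delta}\|\tilde u\|^2/s .$$
Thus $w_I$ satisfies (5).

Each index lies in at most $D$ sets. The shortlist of $\tilde u$, which belongs to $\mathcal A_{3kh}$, therefore contains at least
$$\frac{Mk}{32D}=\frac{3kh}{\gamma^2}\ge c^2s$$
indices of $S$. This is alternative 2. ∎

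### A.4 Proof of Theorem 2.1

If $p$ is bounded in terms of $\rho$ and $b$, take the single subspace $\operatorname{Col}(X)$. If $s<1/c$, take the spans of all sets of $s$ columns. Otherwise normalize the nonzero columns and run Algorithm 2. Rescaling columns does not affect (1).

A promotion increases the total weight by at most $s$. All weights reached therefore have total at most $1+s/(c^2\gamma)\le s\log p$, and are admissible.

There are at most $(s+1)^{1/(c^2\gamma)}p^{\gamma s}$ sequences of promotions. The final list thus has at most $p^{2\gamma s+K}$ members. Since $5\gamma\le\rho$, the bounds on its size, its dimensions and the operation count follow.

Fix an $s$-sparse $\beta$. Starting from $\omega\equiv1/p$, promote the shortlist supplied by alternative 2 whenever alternative 1 fails. A column can be promoted at most $1/\gamma$ times. The shortlists $A_i$ obtained in this way therefore satisfy
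$$\sum_i\max(k_i/\gamma^2,\,c^2s)\le\sum_i|A_i\cap\operatorname{supp}\beta|\le s/\gamma .$$
Hence there are at most $1/(c^2\gamma)$ promotions, and $\sum_ik_i\le\gamma s$. Algorithm 2 enumerates this sequence, and the list at its end represents $\beta$. ∎

### A.5 Proof of Theorem 3.1

The operation count follows from Theorem 2.1 and $T\le K\log p$.

Consider all subspaces that appear in any list, along any possible sequence of choices in Algorithm 1. This family is deterministic. The logarithm of its size is at most $Ks\log^2p$, and its members have dimension at most $Ksp^{\rho/2}$. Let $\nu$ be the maximum of $\|P_L\varepsilon\|$ over the family. Lemma B.1 and a union bound give
$$\mathbb E\nu^2\le K\sigma^2\big\{sp^{\rho/2}+(s\log^2p)^{2/\alpha}\big\}.\tag{11}$$

Fix an $s$-sparse $\beta$. Put
$$a=\|\mu-X\beta\|+p^{-b}\|\beta\|_X,\qquad\mu_t=(\mathrm I_n-P_{W_t})\mu,\qquad\Delta_t=\|\mu_t\|^2-a^2 .$$
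Let $m_t$ be the maximum of $\|P_L\mu\|$ over the list at step $t$. Every member of that list is orthogonal to $W_t$.

Projecting the columns does not increase $\|\beta\|_X$. Hence (1) provides a random vector $u$ whose mean $v$ satisfies $\|\mu_t-v\|\le a$ and
$$\langle\mu_t,v\rangle\le m_t\,\mathbb E\|u\|\le m_t\sqrt{K_1}\,\|v\| .$$
It follows that
$$\Delta_t\le2\langle\mu_t,v\rangle-\|v\|^2\le K_1m_t^2 .$$

The selected subspace satisfies $\|P_{L_t}\mu\|\ge m_t-2\nu$. Thus $\|P_{L_t}\mu\|^2\ge m_t^2/2-4\nu^2$, and
$$\Delta_{t+1}\le\Big(1-\frac1{2K_1}\Big)\Delta_t+4\nu^2 .$$
Iteration gives $\Delta_T\le p^{-2b}\|\mu\|^2+8K_1\nu^2$. Finally,
$$\|\hat\mu_s-\mu\|^2=\|\mu_T\|^2+\sum_{t<T}\|P_{L_t}\varepsilon\|^2\le a^2+p^{-2b}\|\mu\|^2+(8K_1+T)\nu^2 .$$
Take expectations, use (11), and absorb the logarithms into $Kp^{\rho/2}$. ∎

### A.6 Proof of Corollary 3.2

Write $\operatorname{pen}(s)=K_0\sigma^2p^\rho s^{2/\alpha}$. Let $\mathcal W_s$ be the deterministic family of possible final subspaces of Algorithm 1 with parameter $s$. Give each member the code length $s+\log|\mathcal W_s|\le Ks\log^2p$. These lengths satisfy the Kraft inequality.

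For large $K_0$, Lemma B.1 and a union bound show the following. With probability at least $1-2e^{-t}$, all $s,s'$, $W\in\mathcal W_s$ and $W'\in\mathcal W_{s'}$ satisfy
$$6\|P_{W+W'}\varepsilon\|^2\le\operatorname{pen}(s)+\operatorname{pen}(s')+K\sigma^2t^{2/\alpha}.$$

Put $e_s=\|\hat\mu_s-\mu\|^2$, and let $W,W'$ be the subspaces selected for $s$ and $\hat s$. By the definition of $\hat s$,
$$
\begin{aligned}
e_{\hat s}+\operatorname{pen}(\hat s)&\le e_s+\operatorname{pen}(s)+2\langle\varepsilon,\hat\mu_{\hat s}-\hat\mu_s\rangle\\
&\le e_s+\operatorname{pen}(s)+\tfrac13(e_{\hat s}+e_s)+6\|P_{W+W'}\varepsilon\|^2 .
\end{aligned}
$$
On the event above, $e_{\hat s}\le2e_s+3\operatorname{pen}(s)+K\sigma^2t^{2/\alpha}$. Integrate over $t$. Then apply Theorem 3.1 and the inequality $(x+\sigma)^2\le\frac32x^2+3\sigma^2$. ∎

## Appendix B Auxiliary Lemmas

**Lemma B.1.** There is $c_0=c_0(\alpha,\zeta)$ such that every deterministic orthogonal projection $P$ of rank $d$ satisfies
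$$\Pr\big\{\|P\varepsilon\|^2>c_0\sigma^2(d+x^{2/\alpha})\big\}\le2e^{-x}\qquad(x\ge1).$$

*Proof.* The sub-Weibull Hanson–Wright inequality (Götze, Sambale and Sinulis, 2021; Sambale, 2023) gives
$$\Pr\big\{\|P\varepsilon\|^2-\sigma^2d\ge\sigma^2t\big\}\le2\exp\big\{-c_{\alpha,\zeta}\min(t^2/d,\ t^{\alpha/2})\big\}.$$
Take $t$ to be a large constant multiple of $\sqrt{dx}+x^{2/\alpha}$. ∎

**Lemma B.2.** Consider a simple graph on at most $m$ vertices, where $m\ge2$, with vertex weights $\nu(v)\in[1/m,m]$. Let $f(v)$ be vectors of norm at most one whose pairwise inner products are nonnegative. Suppose that $\langle f(v),f(v')\rangle\ge\theta>0$ on every edge, and that
$$\sum_{v'}\nu(v')\langle f(v),f(v')\rangle\le\kappa\qquad\text{for every }v.$$
For an integer $t\ge1$, put $\eta=\{\theta/(20\log m)\}^{2t}/(2t+1)$. From the inner products one can compute, in time polynomial in $m$ and $t$, vertex sets called *clusters* such that:

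- every edge lies inside a cluster;
- every cluster has weight at most $4\kappa/\eta$;
- every vertex lies in at most $10\,m^{1/t}\eta^{-1}\log m$ clusters.

*Proof.* We first find one cluster in an arbitrary subgraph with $e\ge1$ edges and no isolated vertices. Degrees refer to this subgraph, and $\operatorname{vol}(C)=\sum_{v\in C}\deg v$.

The ratios $\deg(v)/\nu(v)$ lie in $[1/m,m^2]$. This range is covered by at most $l=10\log m$ dyadic intervals. Hence, for some $\Delta$, at least $e/l$ edges have their smaller endpoint ratio in $[\Delta,2\Delta)$. Let $V$ be the set of vertices with ratio at least $\Delta$. Let $V_0\subseteq V$ consist of those with ratio below $2\Delta$.

For functions on $V$, define
$$\Pi\phi(v)=\frac1{\deg v}\sum_{v'\sim v,\ v'\in V}\phi(v').$$
This operator is self-adjoint for the degree-weighted inner product. It preserves positivity and satisfies $\Pi1\le1$. For $\phi\ge0$, it does not increase $\sum_v\deg(v)\phi(v)$.

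Put $f_0=f1_{V_0}$. In the degree-weighted inner product, $\|f\|^2,\|f_0\|^2\le2e$ and $\langle\Pi f_0,f\rangle\ge\theta e/l$. Thus $\|\Pi f_0\|^2\ge2e\{\theta/(2l)\}^2$. Hölder's inequality for the spectral measure of $f_0$ gives
$$\langle f_0,\Pi^{2t}f_0\rangle\ge2e\{\theta/(2l)\}^{2t}=2e(2t+1)\eta .$$
Hence there is $v_0\in V_0$ such that $\phi(v)=\langle f_0(v),f(v_0)\rangle$ satisfies $\Pi^{2t}\phi(v_0)\ge(2t+1)\eta$. Moreover, $0\le\phi\le1$ and $\sum_v\deg(v)\phi(v)\le2\Delta\kappa$.

For $0\le i\le2t$, define
$$C_i=\{v\in V:\Pi^i\phi(v)\ge(i+1)\eta\}.$$
Markov's inequality gives $\nu(C_i)\le\operatorname{vol}(C_i)/\Delta\le2\kappa/\eta$.

Since $\Pi^i\phi\le1_{C_i}+(i+1)\eta$, every $v\in C_{i+1}$ has at least $\eta\deg v$ neighbors in $C_i$. The set $C_{2t}$ contains $v_0$, so all the $C_i$ are nonempty. Their volumes lie in $[1,m^2]$. Therefore some $i<2t$ satisfies $\operatorname{vol}(C_{i+1})\ge m^{-1/t}\operatorname{vol}(C_i)$.

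The set $C=C_i\cup C_{i+1}$ has weight at most $4\kappa/\eta$. The number of edges inside it is at least
$$\tfrac12\eta\operatorname{vol}(C_{i+1})\ge\tfrac14\eta\,m^{-1/t}\operatorname{vol}(C).$$

Record $C$, delete its vertices, and repeat until no edges remain. Deleting $C$ removes at most $\operatorname{vol}(C)$ edges. One such pass therefore produces disjoint clusters that contain at least a fraction $\eta m^{-1/t}/4$ of the edges. Restore the vertices and make another pass on the uncovered edges. After at most $8m^{1/t}\eta^{-1}\log m+1$ passes, all edges are covered. Each cluster covers a new edge, so at most $m^2$ clusters are computed. ∎

**Lemma B.3.** Let $Y=a+\sum_l\xi_l$, where the $\xi_l$ are independent, centered, and bounded in absolute value by $|a|$. Then $\Pr(|Y|\ge|a|/2)\ge3/32$.

*Proof.* Let $V=\operatorname{Var}(Y)$. The third central moment has absolute value at most $|a|V$, and the fourth is at most $3V^2+a^2V$. Hence
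$$\mathbb EY^4\le a^4+11a^2V+3V^2\le6(\mathbb EY^2)^2 .$$
The Paley–Zygmund inequality gives $\Pr(Y^2\ge\mathbb EY^2/4)\ge(3/4)^2/6=3/32$. Finally, $\mathbb EY^2\ge a^2$. ∎
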